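# STABILITY OF TWO-STAGE STOCHASTIC PROGRAMS WITH FINITE FIXED QUADRATIC RECOURSE AND POLYHEDRAL SUPPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage stochastic programs with a fixed recourse matrix and a possibly indefinite quadratic recourse cost. The remaining second-stage data depend affinely on a random vector with values in a polyhedron, and the second-stage feasible set may be unbounded. For a bounded first-stage set and relatively complete recourse, we prove that the optimal value is Lipschitz continuous in the Fortet-Mourier metric of order five if and only if the recourse function is finite. The solution sets then satisfy a corresponding estimate. The order drops to three under a recession condition, which holds for convex recourse and for bounded feasible sets. Both orders are optimal, and the value estimate fails for some model on every compact convex support that is not a polytope. For a polytope support and a deterministic technology matrix, the first-stage set may also be unbounded, provided every single-scenario problem has a finite value. Under an exponential moment condition we deduce exponential convergence of the sample average approximation.

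## 1. Introduction

The distribution in a stochastic program is usually estimated from data or replaced by a discrete one. It is therefore important to know how the optimal value and the solutions react when it changes. For linear two-stage programs with fixed recourse, polyhedral support and a bounded first-stage set, the answer is classical. Relatively complete recourse and dual feasibility, which together just say that the recourse function is finite, imply Lipschitz stability in the Fortet-Mourier metric $\zeta_2$ [15, 16]. Other transport costs have recently been considered in [14].

For quadratic recourse, the results we know require more than finiteness. The Hessian is deterministic and positive definite in [17] and in the mixed-integer model of [3]. Convex models with a random recourse matrix have been studied through the restricted Wolfe dual [4]; they are not comparable with the model treated here. The closest work is that of Chen and Han [2], who allow a random indefinite Hessian in the problem

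$$\min\Big\{\tfrac12x^TGx+c^Tx+\int_\Xi\Phi(x,\xi)\,P(d\xi):\ x\in X\Big\},\qquad X=\{x\in\mathbb R^n:Ax\le b\},\tag{1}$$

where

$$\Phi(x,\xi)=\inf\big\{q_\xi(z):=\tfrac12z^TH(\xi)z+u(\xi)^Tz\ :\ z\in F(x,\xi)\big\},\tag{2}$$

$$F(x,\xi)=\{z\in\mathbb R^m:Wz\le h(\xi)-T(\xi)x\}.$$

Here $G$ and $H(\xi)$ are symmetric, $W$ is deterministic, and $H,u,h,T$ are affine in $\xi\in\Xi\subseteq\mathbb R^s$. Their main result [2, Theorem 6] is a stability estimate in $\zeta_3$. It assumes that $X$ is compact, that (2) is feasible for all $x\in\mathbb R^n$, that $F(x,\xi)$ is bounded, and that a dual feasibility condition holds at every $z\in\mathbb R^m$. Each of the last two conditions excludes even the problem $\min\{z^2:z\ge\xi-x\}$.

Without such conditions, the difficulty is that $H(\xi)$ may degenerate along unbounded feasible directions. For a fixed Hessian, the Lipschitz behavior of the value on its domain is known from the work of Klatte [10, 11]. For arbitrary perturbations of all data, continuity of the value already requires positive curvature along every nonzero recession direction [13]. We show that no curvature condition is needed when the perturbations range over a polyhedron on which the value is finite. Our results are as follows.

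- Let $\Xi$ be a polyhedron, $X$ be bounded, and the recourse be relatively complete. Then finiteness of $\Phi$ is necessary and sufficient for Lipschitz stability in $\zeta_5$, with one constant for all distributions having fifth moments. Under an additional condition, implied by the assumptions of [2] and also by convexity of (2), the same holds in $\zeta_3$ (Theorem 5).
- Neither order can be lowered, and polytopes are the only compact convex supports on which finiteness always suffices (Theorems 6 and 7).
- If $\Xi$ is a polytope, $T$ is deterministic and all single-scenario problems have finite values, then boundedness of $X$ can be dropped too (Theorem 8).

The main step is a version of the Frank-Wolfe theorem [7] that is uniform in the data (Theorem 1). It is a nonconvex, constrained counterpart of the uniform bounds for weighted least squares solutions; see Forsgren and Sporre [6].

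Section 2 establishes the continuity properties of $\Phi$ and of its expectation. Section 3 contains the stability theorems and their sharpness. Section 4 applies them to the sample average approximation (SAA), and Section 5 concludes.

## 2. Continuity of the quadratic recourse function

Put $K=\{d:Wd\le0\}$ and $H_0(w)=H(w)-H(0)$. We use the following assumptions.

**(B1)** $\Xi$ is a nonempty polyhedron, and $X$ is nonempty and bounded.

**(B2)** $F(x,\xi)\ne\emptyset$ for all $(x,\xi)\in X\times\Xi$.

**(B3)** $\Phi(x,\xi)>-\infty$ for all $(x,\xi)\in X\times\Xi$.

The next condition is optional and only improves the exponents.

**(B4)** If $w$ is a recession direction of $\Xi$, $d\in K$ and $d^TH_0(w)d=0$, then $H_0(w)d=0$.

Throughout, we set
$$\kappa=2\ \text{ in general},\qquad \kappa=1\ \text{ if (B4) is assumed}.$$
We write $\rho(\xi)=\max\{1,\|\xi\|\}$ and $\rho(\xi,\xi')=\max\{\rho(\xi),\rho(\xi')\}$. The letter $C$ denotes constants that do not depend on $x$, $\xi$ or the distribution. Inequalities and minima involving vectors are taken componentwise.

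**Remark 1.** Condition (B4) holds if $\Xi$ is bounded, if $H$ is constant, or if $K=\{0\}$. It also holds if $H(\xi)$ is positive semidefinite on $\Xi$, because then $H_0(w)$ is positive semidefinite.

The dual feasibility condition of [2] asks that for every $z$ there be $v\ge0$ with $H(\xi)z+W^Tv+u(\xi)=0$. Multiplying by $d\in K$ gives $d^TH(\xi)z+u(\xi)^Td\ge0$ for all $z$. Hence $H(\xi)d=0$ and $u(\xi)^Td\ge0$, which yields (B4) and, by (3) below, (B3).

We first recall Hoffman's bound [9] and one of its consequences.

**Lemma 1.** *For every matrix $D$ there is a constant $\gamma$ such that the following holds whenever $Z=\{z:Dz\le\beta\}$ is nonempty.*

*(i) $d(z,Z)\le\gamma\|(Dz-\beta)_+\|$ for all $z$.*

*(ii) Every $z\in Z$ has the form $y+d$ with $y\in Z$, $\|y\|\le\gamma\|\beta\|$ and $Dd\le0$.*

*Proof.* Part (i) is [9]. For (ii), apply (i) to the system $Dy\le\beta$, $-Dy\le-Dz$, which is solved by $y=z$. Since $(Dz)_+\le\beta_+$, its residual at $y=0$ has norm at most $\|\beta\|$. Enlarge $\gamma$ if necessary. □

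Under (B1) and (B2), Lemma 1 gives a constant $R_0$ such that
$$F(x,\xi)=Y(x,\xi)+K,\qquad Y(x,\xi):=\{y\in F(x,\xi):\|y\|\le R_0\rho(\xi)\}.\tag{3}$$
It also gives, for all $x,x'\in X$, $\xi,\xi'\in\Xi$ and $z\in F(x,\xi)$,
$$d(z,F(x',\xi'))\le C\big(\|\xi-\xi'\|+\rho(\xi,\xi')\|x-x'\|\big).\tag{4}$$

If (B3) holds too, then $q_\xi$ is bounded below on each ray $y+\mathbb R_+d$ with $y\in F(x,\xi)$ and $d\in K$. This gives the necessary conditions of Eaves [5]:
$$d^TH(\xi)d\ge0,\qquad\text{and}\qquad d^TH(\xi)d=0\ \Longrightarrow\ (H(\xi)y+u(\xi))^Td\ge0.\tag{5}$$

The next lemma removes negative cross terms. Its proof combines two devices from the theory of copositive matrices: subtraction of zeros, as in [8], and the simplicial subdivision of Bundfuss and Dür [1].

**Lemma 2.** *Let $H_1,\dots,H_k$ be symmetric matrices with $d^TH_id\ge0$ for all $i$ and all $d$ in a polyhedral cone $K$. Then $K$ is a union of finitely many polyhedral cones $K_j$ such that $d^TH_id'\ge0$ for all $i$ and all $d,d'\in K_j$.*

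*Proof.* The required property passes to subcones. We can therefore intersect covers obtained for the individual matrices, and it suffices to treat one matrix $H$. Writing $K=E\mathbb R^t_+$ and replacing $H$ by $E^THE$, we may also assume $K=\mathbb R^t_+$.

Call $v\ge0$ a zero if $v\ne0$ and $v^THv=0$. A zero minimizes the quadratic form over $\mathbb R^t_+$, so $Hv\ge0$. Let $V$ be a finite set containing one zero for each support that occurs among the zeros. Call $I\subseteq\{1,\dots,t\}$ free if the face $O_I=\{a\ge0:\operatorname{supp}a\subseteq I\}$ contains no zero.

If $a\ge0$ and $\operatorname{supp}a$ is not free, then some $v\in V$ has $\operatorname{supp}v\subseteq\operatorname{supp}a$. Subtracting the largest multiple of $v$ that keeps $a$ nonnegative makes the support smaller. Repeating this step shows that
$$\mathbb R^t_+=\bigcup_{I\text{ free}}(O_I+\operatorname{cone}V).$$

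For a nonempty free set $I$, the form is positive on the unit simplex of $O_I$. By uniform continuity, this simplex is a finite union of polytopes $\Delta$ so small that $a^THa'>0$ for all $a,a'\in\Delta$. Since $v^THa\ge0$ for $v\in V$ and $a\ge0$, the cones $\operatorname{cone}\Delta+\operatorname{cone}V$, together with $\operatorname{cone}V$, form the required cover. □

Assume (B1)-(B3) and write
$$\Xi=\operatorname{conv}\{\xi^1,\dots,\xi^k\}+\operatorname{cone}\{w^1,\dots,w^l\}.$$
By (5), the forms $H(\xi^i)$ are nonnegative on $K$. So are the forms $H_0(w^j)$, since $H(\xi^1+tw^j)=H(\xi^1)+tH_0(w^j)$ for all $t\ge0$. Every $H(\xi)$ with $\xi\in\Xi$ is a nonnegative combination of these matrices. Apply Lemma 2 to them and take generators of the resulting cones as columns. We obtain a finite family $\mathcal E$ of matrices such that
$$K=\bigcup_{E\in\mathcal E}\{Ea:a\ge0\},\qquad E^TH(\xi)E\ge0\ \text{ entrywise for all }E\in\mathcal E,\ \xi\in\Xi.\tag{6}$$

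Along a single direction, the negative slope is controlled by the curvature.

**Lemma 3.** *Let (B1)-(B3) hold and let $e\in K$. There is a constant $M_e$ such that, for all $(x,\xi)\in X\times\Xi$ and $y\in Y(x,\xi)$,*
$$(H(\xi)y+u(\xi))^Te\ \ge\ -M_e\,\rho(\xi)^\kappa\,e^TH(\xi)e .$$

*Proof.* In this proof the constants may depend on $e$. The function $\alpha(\xi)=e^TH(\xi)e$ is affine and nonnegative on the polyhedron $\Xi$. It therefore attains its minimum $\alpha_0\ge0$.

*Case 1: $\alpha_0=0$.* Apply Lemma 1(i) to $\{\xi'\in\Xi:\alpha(\xi')\le0\}$. We find $\xi'\in\Xi$ with $\alpha(\xi')=0$ and $\|\xi-\xi'\|\le C\alpha(\xi)$. In particular, $\rho(\xi')\le C\rho(\xi)$. By (4), there is $y'\in F(x,\xi')$ with $\|y-y'\|\le C\alpha(\xi)$. By (5), $(H(\xi')y'+u(\xi'))^Te\ge0$. Moreover,
$$\begin{aligned}
&\|H(\xi)y+u(\xi)-H(\xi')y'-u(\xi')\|\\
&\quad\le\|H(\xi)-H(\xi')\|\,\|y\|+\|H(\xi')\|\,\|y-y'\|+\|u(\xi)-u(\xi')\|\le C\rho(\xi)\alpha(\xi).
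\end{aligned}$$
This proves the claim, even with exponent one.

*Case 2: $\alpha_0>0$.* We have $\|H(\xi)y+u(\xi)\|\le C\rho(\xi)^2\le C\rho(\xi)^2\alpha(\xi)/\alpha_0$. This proves the claim for $\kappa=2$.

Now assume (B4). Write $\xi=\bar\xi+\sum_jt_jw^j$ with $\bar\xi\in\operatorname{conv}\{\xi^1,\dots,\xi^k\}$ and $t_j\ge0$. Then $\|H(\bar\xi)e\|\le C\alpha(\bar\xi)$, because $\alpha(\bar\xi)\ge\alpha_0$. Also $\|H_0(w^j)e\|\le C\,e^TH_0(w^j)e$ for each $j$, because by (B4) the left side vanishes whenever the right side does. Adding these bounds gives $\|H(\xi)e\|\le C\alpha(\xi)$. Hence
$$|(H(\xi)y+u(\xi))^Te|\le C\rho(\xi)\alpha(\xi)+C\rho(\xi)\le C\rho(\xi)\alpha(\xi).\qquad\square$$

Together, (6) and Lemma 3 show that large coordinates can be reduced without increasing the cost.

**Proposition 1.** *Let (B1)-(B3) hold. There is $M>0$ such that, for all $(x,\xi)\in X\times\Xi$, $y\in Y(x,\xi)$, $E\in\mathcal E$ and $a\ge0$,*
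$$\min\{a,M\rho(\xi)^\kappa\}\le a'\le a\quad\Longrightarrow\quad q_\xi(y+Ea')\le q_\xi(y+Ea).$$

*Proof.* Let $M>0$ bound the constants $M_e$ for all columns $e$ of all matrices in $\mathcal E$. Put $\hat H=E^TH(\xi)E$ and $g=E^T(H(\xi)y+u(\xi))$. Then
$$q_\xi(y+Ea)-q_\xi(y+Ea')=\sum_i(a_i-a_i')\big(g+\tfrac12\hat H(a+a')\big)_i .$$
If $a_i>a_i'$, then $a'_i\ge M\rho(\xi)^\kappa$. Since $\hat H$ has nonnegative entries, the second factor is at least $g_i+M\rho(\xi)^\kappa\hat H_{ii}$. This is nonnegative by Lemma 3. □

**Theorem 1.** *Let (B1)-(B3) hold. For every $(x,\xi)\in X\times\Xi$, problem (2) has an optimal solution $z$ with $\|z\|\le C\rho(\xi)^\kappa$. Moreover, $|\Phi(x,\xi)|\le C\rho(\xi)^{\kappa+2}$.*

*Proof.* Write $\rho=\rho(\xi)$. By (3) and (6), each feasible point is $y+Ea$ with $y\in Y(x,\xi)$, $E\in\mathcal E$ and $a\ge0$. Put $a'=\min\{a,M\rho^\kappa\}$. The point $y+Ea'$ is feasible, has norm at most $C\rho^\kappa$, and is no worse by Proposition 1. So the infimum is attained in the ball of radius $C\rho^\kappa$.

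With $g$ as in the preceding proof, we have $|q_\xi(y)|\le C\rho^3$ and $\|g\|\le C\rho^2$. By (6),
$$q_\xi(y+Ea')\ge q_\xi(y)+g^Ta'\ge-C\rho^{\kappa+2}.$$
Finally, $\Phi(x,\xi)\le q_\xi(y)\le C\rho^3$. □

**Theorem 2.** *Let (B1)-(B3) hold. There is a constant $L$ such that, for all $x,x'\in X$ and $\xi,\xi'\in\Xi$,*
$$|\Phi(x,\xi)-\Phi(x',\xi')|\le L\rho(\xi,\xi')^{2\kappa}\|\xi-\xi'\|+L\rho(\xi,\xi')^{\kappa+2}\|x-x'\|.$$

*Proof.* Write $\rho=\rho(\xi,\xi')$. Let $z$ be the solution for $(x,\xi)$ given by Theorem 1, and let $z'$ be its projection onto $F(x',\xi')$. By (4) and the boundedness of $X$, we have $\|z'\|\le C\rho^\kappa$. Thus
$$\begin{aligned}
\Phi(x',\xi')-\Phi(x,\xi)&\le\big(\tfrac12H(\xi')(z+z')+u(\xi')\big)^T(z'-z)+q_{\xi'}(z)-q_\xi(z)\\
&\le C\rho^{\kappa+1}\|z'-z\|+C\rho^{2\kappa}\|\xi-\xi'\|.
\end{aligned}$$
Insert (4), use $\kappa+1\le2\kappa$, and then exchange the two points. □

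For $p\ge1$, let $\mathcal P_p(\Xi)$ be the set of Borel probability measures on $\Xi$ with finite $p$-th moment. The Fortet-Mourier metric on this set is
$$\zeta_p(\mu,\nu)=\sup\Big\{\Big|\int_\Xi g\,d(\mu-\nu)\Big|:\ |g(\xi)-g(\xi')|\le\rho(\xi,\xi')^{p-1}\|\xi-\xi'\|\ \text{ on }\Xi\Big\}.$$
Define
$$f_0(x,\xi)=\tfrac12x^TGx+c^Tx+\Phi(x,\xi),\qquad J(x,\mu)=\int_\Xi f_0(x,\xi)\,\mu(d\xi).$$

**Theorem 3.** *Let (B1)-(B3) hold. There is a constant $L$ such that, for all $x,x'\in X$,*
$$|J(x,\mu)-J(x',\mu)|\le L\|x-x'\|\int_\Xi\rho^{\kappa+2}\,d\mu\qquad\text{for }\mu\in\mathcal P_{\kappa+2}(\Xi),\tag{7}$$
$$|J(x,\mu)-J(x,\nu)|\le L\,\zeta_{2\kappa+1}(\mu,\nu)\qquad\text{for }\mu,\nu\in\mathcal P_{2\kappa+1}(\Xi).\tag{8}$$

*Proof.* The integrals are finite by Theorem 1, since $\kappa+2\le2\kappa+1$. The first-stage cost is Lipschitz on $X$, so integrating Theorem 2 with $\xi=\xi'$ gives (7). Theorem 2 with $x=x'$ shows that $f_0(x,\cdot)/L$ is admissible in the definition of $\zeta_{2\kappa+1}$. This gives (8). □

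## 3. Stability

Let $\vartheta(\mu)=\inf_{x\in X}J(x,\mu)$, and let $S(\mu)$ be the set of minimizers. We begin with the qualitative result, for which fourth moments always suffice.

**Theorem 4.** *Let (B1)-(B3) hold. Suppose that $\mu_N,P\in\mathcal P_{\kappa+2}(\Xi)$, that $\mu_N\to P$ weakly, and that $\int\|\xi\|^{\kappa+2}d\mu_N\to\int\|\xi\|^{\kappa+2}dP$. Then $\vartheta(\mu_N)\to\vartheta(P)$ and $\sup_{x\in S(\mu_N)}d(x,S(P))\to0$.*

*Proof.* The function $f_0(x,\cdot)$ is continuous, and $|f_0(x,\cdot)|\le C\rho^{\kappa+2}$. By uniform integrability, $J(x,\mu_N)\to J(x,P)$ for each $x$. By (7), these functions have a common Lipschitz constant. They therefore converge uniformly on the compact set $X$, and both claims follow. □

For the quantitative result we use the growth function of [15, 16],
$$\psi_P(\tau)=\inf\{J(x,P)-\vartheta(P):x\in X,\ d(x,S(P))\ge\tau\},$$
and its inverse $\psi_P^{-1}(t)=\sup\{\tau\ge0:\psi_P(\tau)\le t\}$. If $X$ is compact and $J(\cdot,P)$ is continuous, then $\psi_P(\tau)>0$ for $\tau>0$, so $\psi_P^{-1}(t)\to0$ as $t\downarrow0$. We denote the closed unit ball by $\mathbb B$.

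Under (B1) and (B2) alone, $\Phi(x,\cdot)$ is upper semicontinuous by (4) and is at most $C\rho^3$ by (3). Thus $\vartheta(\mu)\in[-\infty,\infty)$ is defined for every $\mu\in\mathcal P_3(\Xi)$. We can now state the main theorem.

**Theorem 5.** *Let (B1) and (B2) hold. Put $p=5$, or $p=3$ if (B4) holds. The following statements are equivalent.*

*(a) $\Phi$ is finite on $X\times\Xi$.*

*(b) $\vartheta$ is finite on a $\zeta_p$-neighborhood of some $P\in\mathcal P_p(\Xi)$.*

*(c) $\vartheta$ is finite on $\mathcal P_p(\Xi)$, and there is a constant $L$ such that, for all $P,\mu\in\mathcal P_p(\Xi)$,*
$$|\vartheta(P)-\vartheta(\mu)|\le L\zeta_p(P,\mu),\tag{9}$$
$$\emptyset\ne S(\mu)\subseteq S(P)+\psi_P^{-1}\big(2L\zeta_p(P,\mu)\big)\mathbb B.\tag{10}$$

*Proof.* Assume (a), and note that $p=2\kappa+1$. By (7), $J(\cdot,\mu)$ is continuous on $X$, so $S(\mu)$ is nonempty and compact. We now argue as in [15]. Estimate (8) is uniform in $x$ and therefore gives (9). For $x\in S(\mu)$,
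$$\psi_P\big(d(x,S(P))\big)\le J(x,P)-\vartheta(P)=\big(J(x,P)-J(x,\mu)\big)+\big(\vartheta(\mu)-\vartheta(P)\big)\le2L\zeta_p(P,\mu).$$
This gives (10), so (c) holds. Clearly (c) implies (b).

Finally, suppose that $\Phi(x,\xi)=-\infty$ at some point of $X\times\Xi$. For any $P\in\mathcal P_p(\Xi)$ and $0<\varepsilon<1$, put $\mu_\varepsilon=(1-\varepsilon)P+\varepsilon\delta_\xi$. Then $\vartheta(\mu_\varepsilon)=-\infty$, while $\zeta_p(P,\mu_\varepsilon)=\varepsilon\zeta_p(P,\delta_\xi)\to0$. Thus (b) implies (a). □

**Remark 2.** By Remark 1, the setting of [2, Theorem 6] with polyhedral $\Xi$ is a special case with $p=3$. Its estimates are also recovered for an arbitrary closed $\Xi$. Indeed, either the boundedness condition or the dual feasibility condition of [2] gives $q_\xi(y+d)\ge q_\xi(y)$ for $d\in K$. Theorem 1 with $\kappa=1$ then follows directly from (3), and the proofs of Theorems 2-5 make no further use of polyhedrality.

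The next two theorems show that the orders and the assumption on $\Xi$ cannot be improved. We say that $\vartheta$ is *$\zeta_p$-calm* at $P$ if there are $L,\delta>0$ such that (9) holds whenever $\zeta_p(P,\mu)<\delta$. This is the local form of stability considered in [2]. In both proofs, $X=\{0\}$.

**Theorem 6.** *There are a model satisfying (B1)-(B3) and a distribution $P$ with moments of all orders such that $\vartheta$ is not $\zeta_p$-calm at $P$ for any $1\le p<5$. There are also a convex model satisfying (B1)-(B4) and such a distribution for which this happens for every $1\le p<3$.*

*Proof.* On $\Xi=[1,2]\times[0,\infty)$, take
$$\Phi(\xi)=\min\{\tfrac12\xi_1z_2^2-\xi_2z_1z_2:\ 0\le z_1\le\xi_2,\ z_2\ge0\}=-\frac{\xi_2^4}{2\xi_1}.$$
Let $P=\sum_{k\ge1}2^{-k}\delta_{(1,k)}$. Obtain $\mu_k$ from $P$ by moving the atom at $(1,k)$ to $(2,k)$. Then
$$|\vartheta(P)-\vartheta(\mu_k)|=2^{-k}k^4/4,\qquad\zeta_p(P,\mu_k)\le2^{-k}(k+2)^{p-1}\to0.$$
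The ratio of these quantities is unbounded if $p<5$.

For the second claim, take $\Phi(\xi)=\min\{\frac12\xi z^2:z\ge\xi\}=\xi^3/2$ on $\Xi=[0,\infty)$, and let $P=\sum_{k\ge1}2^{-k}\delta_k$. Moving the atom at $k$ to $k+1$ changes the value by at least $2^{-k}k^2$. The corresponding $\zeta_p$-distance is at most $2^{-k}(k+1)^{p-1}$. □

The first model also shows that the fourth moment in Theorem 4 is needed. The measures $(1-k^{-4})\delta_{(1,0)}+k^{-4}\delta_{(1,k)}$ converge weakly to $\delta_{(1,0)}$, together with all moments of order below four. Their optimal values equal $-1/2$, whereas $\vartheta(\delta_{(1,0)})=0$.

**Theorem 7.** *Let $\Xi$ be a nonempty compact convex set that is not a polytope. There are a convex model with one recourse variable satisfying (B2) and (B3), and a distribution $P$ on $\Xi$ with $\vartheta(P)$ finite, such that $\vartheta$ is not $\zeta_p$-calm at $P$ for any $p\ge1$.*

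*Proof.* A theorem of Klee [12] states that a compact convex set is a polytope if all its two-dimensional projections are polytopes. Hence some affine map $\eta:\mathbb R^s\to\mathbb R^2$ takes $\Xi$ onto a set $\Gamma$ with infinitely many extreme points. This set has an interior point $\eta^*$. After a translation, we may choose extreme points $\eta^k\ne0$ such that $\eta^k\to0\in\Gamma$ and $\eta^k/\|\eta^k\|\to e$.

No point $te$ with $t>0$ is interior to $\Gamma$. Otherwise, for large $k$, the point $\eta^k$ would lie strictly between $0$ and $t\eta^k/\|\eta^k\|\in\Gamma$. We can therefore separate $e$ from the open convex cone generated by $\operatorname{int}\Gamma$. This gives a linear form $\ell\ne0$ with $\ell\ge0$ on $\Gamma$ and $\ell(e)\le0$. Since $\ell(\eta^k)\ge0$, we have $\ell(e)=0$. Choose linear coordinates in which $e=(1,0)$ and $\eta_2=\ell(\eta)$. Then $\eta_2^*>0$, and for large $k$ we have $\eta_1^k>0$ and $\eta^k_2=o(\eta_1^k)$.

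Suppose that $(t,0)\in\Gamma$ for some $t>0$. For large $k$, the point $\eta^k$ would lie in the triangle with vertices $0$, $(t,0)$, $\eta^*$ without being a vertex. This contradicts extremality. Thus $\eta_1\le0$ whenever $\eta\in\Gamma$ and $\eta_2=0$. After discarding finitely many terms, we get $\eta_2^k>0$ and $0<\sigma_k:=\eta_1^k/\eta_2^k\to\infty$.

Define $\Phi(\xi)=\varphi(\eta(\xi))$, where
$$\varphi(\eta)=\min_{z\ge0}\{\tfrac12\eta_2z^2-\eta_1z\}.$$
On $\Gamma$, this function equals $-(\eta_1)_+^2/(2\eta_2)$ if $\eta_2>0$, and $0$ if $\eta_2=0$. So it is finite. Its derivative at $\eta^k$ in the direction $\eta^*-\eta^k$ is
$$D_k=-\sigma_k(\eta_1^*-\eta_1^k)+\tfrac12\sigma_k^2(\eta_2^*-\eta_2^k)\to\infty.$$

Choose preimages $\xi^k,\xi^*\in\Xi$ of $\eta^k,\eta^*$. Let $P=\sum_k\lambda_k\delta_{\xi^k}$, with positive weights such that $\sum_k\lambda_k|\Phi(\xi^k)|<\infty$. Move the mass $\lambda_k$ from $\xi^k$ to $\xi^k+t(\xi^*-\xi^k)$. As $t\downarrow0$, the value changes by $\lambda_k(D_kt+o(t))$. The $\zeta_p$-distance is at most $C_p\lambda_kt$, with $C_p$ independent of $k$ and $t$. A calmness constant would therefore satisfy $L\ge D_k/C_p$ for all $k$, which is impossible. □

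We now remove the boundedness of $X$. The hypothesis (11) below says that $\vartheta(\delta_\xi)>-\infty$, so it is also necessary for the conclusion.

**Theorem 8.** *Let $\Xi$ be a nonempty polytope, let $T$ be constant, and let $X$ be nonempty and possibly unbounded. Assume (B2) and*
$$\inf_{x\in X}f_0(x,\xi)>-\infty\qquad\text{for every }\xi\in\Xi.\tag{11}$$
*Then there is a polytope $X_0\subseteq X$ such that every $x\in X$ has a counterpart $x'\in X_0$ with*
$$f_0(x',\xi)\le f_0(x,\xi)\qquad\text{for all }\xi\in\Xi.\tag{12}$$
*Consequently, there is a constant $L$ such that, for all distributions $P,\mu$ on $\Xi$,*
$$|\vartheta(P)-\vartheta(\mu)|\le L\zeta_1(P,\mu),\qquad\emptyset\ne S(\mu)\cap X_0\subseteq S(P)+\psi_{P,0}^{-1}\big(2L\zeta_1(P,\mu)\big)\mathbb B.$$
*Here $\psi_{P,0}$ is the growth function of problem (1) restricted to $X_0$.*

*Proof.* *Step 1: the joint problem.* Consider the single-scenario problem in the variable $v=(x,z)$, with cost and feasible set
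$$\bar q_\xi(v)=\tfrac12x^TGx+c^Tx+q_\xi(z),\qquad\bar F(\xi)=\{(x,z):Ax\le b,\ Tx+Wz\le h(\xi)\}.$$
Since $T$ is constant, this problem has the form (2) with a trivial first stage. It satisfies (B1)-(B3) by (B2) and (11).

Apply (3), (6) and Proposition 1 to it, and note that $\rho$ is bounded on $\Xi$. We obtain a finite family $\mathcal E$ and constants $R,M$ with the following property. Each $v\in\bar F(\xi)$ can be written as $y+Ea$ with $\|y\|\le R$, $E\in\mathcal E$ and $a\ge0$, in such a way that
$$\min\{a,M\}\le a'\le a\quad\Longrightarrow\quad y+Ea'\in\bar F(\xi),\quad\bar q_\xi(y+Ea')\le\bar q_\xi(v).\tag{13}$$
Let $R_1$ be a common bound for $\|y+E\min\{a,M\}\|$, and let $\Lambda(x,z)=x$.

*Step 2: finitely many normals.* Let $e_1,\dots,e_t$ be the images under $\Lambda$ of all columns of all $E\in\mathcal E$. The conditions $\pm\pi^Te_i\ge0$, with one sign chosen for each $i$, define finitely many polyhedral cones covering $\mathbb R^n$. Let $\Pi$ be a finite set of unit vectors that contains a generating set of each of these cones.

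For $\alpha\ge0$, the set $Z(\alpha)=\sum_i[0,\alpha_i]e_i$ has the support function $\sigma_\alpha(\pi)=\sum_i\alpha_i(\pi^Te_i)_+$. This function is linear on each of the cones. Hence
$$Z(\alpha)=\{w:\pi^Tw\le\sigma_\alpha(\pi)\text{ for all }\pi\in\Pi\}.\tag{14}$$

*Step 3: the choice of $x'$.* Fix $x\in X$, and consider the system
$$\pi^Tx'\le\max\{\pi^Tx,-R_1\},\qquad\pi\in\Pi.$$
It is solved by $x'=x$, and at $x'=0$ each inequality is violated by at most $R_1$. By Lemma 1(i), it has a solution $x'$ with $\|x'\|\le R_2$, where $R_2$ does not depend on $x$.

Take any $\xi\in\Xi$ and $z\in F(x,\xi)$, and write $(x,z)=y+Ea$ as in Step 1. Put $a^0=\min\{a,M\}$ and $x^0=\Lambda(y+Ea^0)$. The set $\{\Lambda Ea'':0\le a''\le a-a^0\}$ equals $Z(\alpha)$ for some $\alpha\ge0$, and it contains $0$ and $x-x^0$. Since $\pi^Tx^0\ge-R_1$, we have
$$\pi^T(x'-x^0)\le\max\{\pi^T(x-x^0),0\}\le\sigma_\alpha(\pi)\qquad\text{for all }\pi\in\Pi.$$
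By (14), $x'=\Lambda(y+Ea')$ for some $a'$ with $a^0\le a'\le a$. Now (13) gives $x'\in X$ and $f_0(x',\xi)\le\bar q_\xi(x,z)$. Taking the infimum over $z$ proves (12) with $X_0=X\cap[-R_2,R_2]^n$.

*Step 4: stability.* By (12), restricting (1) to $X_0$ does not change $\vartheta(\mu)$, and it replaces $S(\mu)$ by $S(\mu)\cap X_0$. The restricted problem satisfies (B1)-(B3). Since $\zeta_5\le C\zeta_1$ on the bounded set $\Xi$, Theorem 5 completes the proof. □

**Remark 3.** The remaining structural assumptions cannot simply be omitted.

- If $W$ is random, finiteness does not even give continuity. On $\Xi=[0,1]$, the value $\min\{z:0\le z\le1,\ \xi z\ge\xi\}$ is $0$ at $\xi=0$ and $1$ elsewhere.
- Theorem 8 fails for random $T$. Take $X=\mathbb R$, $\Xi=[0,1]$ and $f_0=\min\{z^2:z=\xi x-1\}$. Then $\vartheta(\delta_0)=1$, while $\vartheta(\delta_\xi)=0$ for $\xi>0$.
- Theorem 8 fails for unbounded $\Xi$. Take $X=\mathbb R$, $\Xi=[0,\infty)$ and $f_0=\min\{z:z\ge0,\ z\ge\xi-x\}$. Then $S(P)=\emptyset$ for every $P\in\mathcal P_1(\Xi)$ with unbounded support.

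## 4. Exponential convergence of SAA

Let $P_N$ be the empirical measure of $N$ independent samples from $P$. The estimates of Section 2 allow us to use the standard covering argument; see [18] and [2, Section 4]. We place the moment condition on $\xi$ itself, because the argument needs it for the Lipschitz modulus as well as for the integrand.

**Theorem 9.** *Let (B1)-(B3) hold, and suppose that $\int_\Xi\exp(\tau\rho^{\kappa+2})\,dP<\infty$ for some $\tau>0$. There are constants $C_P,\beta>0$ such that*
$$\Pr\{|\vartheta(P_N)-\vartheta(P)|\ge\varepsilon\}\le C_P\,\varepsilon^{-n}e^{-\beta N\varepsilon^2}\qquad\text{for all }N\ge1,\ 0<\varepsilon\le1.$$
*Under the assumptions of Theorem 8, the same bound holds for every distribution $P$ on $\Xi$.*

*Proof.* By Theorem 1, $|f_0(x,\cdot)|\le C\rho^{\kappa+2}$. Thus $\rho^{\kappa+2}$ and the variables $f_0(x,\cdot)$, $x\in X$, have uniformly bounded sub-exponential norms. Bernstein's inequality [19, Section 2.8] gives $\beta>0$ such that, for each $x\in X$ and $0<\varepsilon\le1$,
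$$\Pr\{|J(x,P_N)-J(x,P)|\ge\varepsilon/2\}\le2e^{-\beta N\varepsilon^2},\qquad\Pr\Big\{\int\rho^{\kappa+2}d(P_N-P)\ge1\Big\}\le2e^{-\beta N}.$$
Outside the second event, (7) shows that $J(\cdot,P_N)$ and $J(\cdot,P)$ have the common Lipschitz constant $L'=L(1+\int\rho^{\kappa+2}dP)$.

Choose an $\varepsilon/(4L')$-net of $X$ with at most $C'\varepsilon^{-n}$ points. Suppose that the second event does not occur, and that the first event occurs at no point of the net. Then $\max_{x\in X}|J(x,P_N)-J(x,P)|<\varepsilon$, and so $|\vartheta(P_N)-\vartheta(P)|<\varepsilon$. A union bound proves the first claim. For the second claim, apply the first to the problem restricted to $X_0$. □

## 5. Conclusions

For fixed and relatively complete recourse, affine data, polyhedral support and a bounded first-stage set, finiteness of the quadratic recourse function is equivalent to Lipschitz stability. This matches the linear theory, although the Hessian may be random, indefinite and singular, and the feasible set may be unbounded. The optimal Fortet-Mourier order for this class is five, and it is three under (B4). For a polytope support and a deterministic technology matrix, finiteness of the single-scenario problems also replaces boundedness of the first-stage set.

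Our proofs use the continuity of the recourse variables and the quadratic form of the second-stage cost. Integer recourse and multistage models are not covered.

## REFERENCES

[1] S. Bundfuss and M. Dür, Algorithmic copositivity detection by simplicial partition, *Linear Algebra Appl.*, 428 (2008), 1511–1523.

[2] Z. Chen and Y. Han, Continuity and stability of two-stage stochastic programs with quadratic continuous recourse, *Numer. Algebra Control Optim.*, 5 (2015), 197–209.

[3] M. Claus, V. Krätschmer and R. Schultz, Weak continuity of risk functionals with applications to stochastic programming, *SIAM J. Optim.*, 27 (2017), 91–109.

[4] Q. Duan et al., Asymptotical analysis of a SAA estimator for optimal value of a two stage problem with quadratic recourse, preprint, Optimization Online, 2016. See also: Quantitative stability of full random two-stage problems with quadratic recourse, *Optimization*, 68 (2019).

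[5] B. C. Eaves, On quadratic programming, *Management Sci.*, 17 (1971), 698–711.

[6] A. Forsgren and G. Sporre, On weighted linear least-squares problems related to interior methods for convex quadratic programming, *SIAM J. Matrix Anal. Appl.*, 23 (2001), 42–56.

[7] M. Frank and P. Wolfe, An algorithm for quadratic programming, *Naval Res. Logist. Quart.*, 3 (1956), 95–110.

[8] R. Hildebrand, Minimal zeros of copositive matrices, *Linear Algebra Appl.*, 459 (2014), 154–174.

[9] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, 49 (1952), 263–265.

[10] D. Klatte, On the Lipschitz behavior of optimal solutions in parametric problems of quadratic optimization and linear complementarity, *Optimization*, 16 (1985), 819–831.

[11] D. Klatte, Lipschitz stability for a class of parametric optimization problems with polyhedral feasible set mapping, preprint, Optimization Online, 2025.

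[12] V. Klee, Some characterizations of convex polyhedra, *Acta Math.*, 102 (1959), 79–107.

[13] G. M. Lee, N. N. Tam and N. D. Yen, *Quadratic Programming and Affine Variational Inequalities: A Qualitative Study*, Springer, New York, 2005.

[14] N. Peyrousset and B. Tran, Stability of two-stage stochastic programs under problem-dependent costs, arXiv:2603.08087, 2026.

[15] S. T. Rachev and W. Römisch, Quantitative stability in stochastic programming: the method of probability metrics, *Math. Oper. Res.*, 27 (2002), 792–818.

[16] W. Römisch, Stability of stochastic programming problems, in *Stochastic Programming* (eds. A. Ruszczyński and A. Shapiro), Elsevier, Amsterdam, (2003), 483–554.

[17] W. Römisch and R. Schultz, Distribution sensitivity in stochastic programming, *Math. Program.*, 50 (1991), 197–226.

[18] A. Shapiro, Monte Carlo sampling methods, in *Stochastic Programming* (eds. A. Ruszczyński and A. Shapiro), Elsevier, Amsterdam, (2003), 353–425.

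[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.
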